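\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the Limits of Stochastic Model Predictive Control\\ with Linearly Parametrized Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

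\begin{document}
\maketitle

\begin{abstract}
This paper determines the price of enforcing hard input bounds by construction, that is, by optimizing over linear combinations of fixed functions of the noise, with coefficients restricted so that the bounds hold almost surely. Suppose that the noise is Gaussian with total dimension $p$ over the horizon, that the quadratic cost has bounded condition number, and that the parametrization is chosen independently of the plant. We show that the best fraction of the optimal cost reduction that can be guaranteed has order $\min\{1,\sqrt{\ln S/p}\}$ for quadratic or second-order cone programs of size $S$ per input, and order $\min\{1,\ln D/\sqrt p\}$ for arbitrary programs with $D$ basis functions per input, whenever $S,D\ge 2p^3$. The obstruction persists when the basis functions are tailored to the plant and the program is solved again at every step. For any prescribed factor, we give stable plants of order $9n$, with Gaussian and binary noise, on which Model Predictive Control misses the optimal average cost by that factor unless $S=e^{\Omega(n)}$ and $D=e^{\Omega(\sqrt n)}$. This holds for every horizon $N\ge2$, provided that the scalar inputs are parametrized separately and may take any admissible constant value. No complexity-theoretic assumption is used.
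\end{abstract}

\section{Introduction}
Affine disturbance feedback \cite{BenTal,Goulart} turns the design of a constrained controller into a convex program. Under Gaussian noise, however, a nonconstant affine policy violates every hard input bound. Hokayem, Chatterjee and Lygeros \cite{HCL} resolved this by saturating the noise measurements before applying the gains. The result is a quadratic program that is feasible at every state, and whose expectations are computed off-line. They used it for Model Predictive Control (MPC) and Rolling Horizon Control (RHC), and proposed to extend it to general vector spaces of functions.

That extension was carried out, for sums of functions of the individual noise vectors, in \cite{CHL}. The method was later adapted to output feedback \cite{Output} and to chance constraints on the state \cite{Paulson}. Policies that are linear in their parameters also underlie nonlinear Q-design \cite{Skaf}, lifted decision rules \cite{Lift}, polynomial policies certified by sums of squares \cite{BIP}, and constant depth decision rules \cite{GJN}. In each case one gives up optimality to avoid the grids of Dynamic Programming, and hopes to recover it with a moderate number of well-chosen basis functions.

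We ask whether this hope is justified when the bounds are hard. (i) How much performance can a convex program of a given size guarantee, with the best possible basis functions? (ii) Does it help to go beyond quadratic programming? (iii) Is the loss repaired by adapting the basis to the plant and solving the program again at every step?

Earlier worst-case results concern particular families of policies. In two-stage robust optimization, affine policies lose essentially the square root of the dimension \cite{BG}, and piecewise static policies with polynomially many pieces do not improve much on static ones \cite{EG}. We know of no earlier answer to (i)--(iii) that allows arbitrary basis functions.

Our answers are as follows. Firstly, let the noise be Gaussian, with $p$ scalar components available for feedback over the horizon, and let the parametrization be independent of the plant. The policy of \cite{HCL}, with the sign function as saturation, always obtains a fraction $(1+\pi p/2)^{-1/2}$ of the optimal cost reduction relative to zero input (Proposition~\ref{p:sign}). No quadratic or second-order cone program of size $S$ guarantees more than $O(\sqrt{\ln S/p})$. The original policy is therefore optimal, up to a factor $O(\sqrt{\ln p})$, among all such programs of polynomial size. A constant fraction requires size $e^{\Omega(p)}$, as a grid on the noise does.

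Secondly, $D$ basis functions cannot guarantee more than $O(\ln D/\sqrt p)$, however their coefficients are constrained. Both rates are attained when the cost has bounded condition number and $S,D\ge2p^3$. For such costs, semidefinite programs of order $e^{O(\sqrt p\ln p)}$ obtain a constant fraction, which quadratic programs of that size cannot do (Theorem~\ref{t:rates}).

Thirdly, we give explicit stable plants on which the basis may be chosen with full knowledge of the plant, and MPC still loses an arbitrarily large factor in long-run average cost below the corresponding exponential thresholds (Theorem~\ref{t:mpc}). Here we assume, as in \cite{HCL}, that each scalar input has its own parameters and constraints and may be any admissible constant. The corresponding statement for one period of RHC needs no such assumption (Theorem~\ref{t:rhc}).

The proofs connect these questions to communication complexity, and borrow several ideas. The passage from constraints to nonnegative factorizations is due to Yannakakis \cite{Yan}, and to \cite{GPT} for cones; it was used in \cite{BFPS} to separate linear from semidefinite approximations. Lemma~\ref{l:det} is a form of the Gap-Hamming lower bound of Chakrabarti and Regev \cite{CR}. It is closest to the Fisher information bound for interactive protocols of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. We give a short direct proof, because our factorizations need not come from protocols. The bound in terms of $D$ follows the trace norm method of Razborov \cite{Raz}. Our semidefinite construction uses the polynomials of amplitude amplification \cite{BHMT}, and we compress it by random projection as in \cite{LS}. The contribution of this paper lies in the theorems on control.

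The paper is organized as follows. In \S\ref{s:ps} we define parametrizations and their size. In \S\ref{s:corr} we prove the inequality behind all the impossibility results. The optimal rates are established in \S\ref{s:rates}, and the MPC and RHC implementations are treated in \S\ref{s:cl}. We evaluate one bound numerically in \S\ref{s:num} and conclude in \S\ref{s:con}.

\subsection*{Notation}
We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_1$ and $\norm\cdot_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\one$ for a vector of ones. The sign function $\sgn$ and the projection $\sat$ onto $[-1,1]$ act entrywise, and $s_+:=\max\{s,0\}$. The symbol $\EE_a$ denotes the uniform average over a vector $a$ of signs. The letters $c$ and $C$ denote positive absolute constants.

\section{Problem Statement}\label{s:ps}
Consider the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+Fw_t+r,\qquad \norm{u_t}_\infty\le1,
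\end{equation}
with $u_t\in\R^m$ and i.i.d.\ noise $w_t\in\R^q$. Fix a horizon $N\ge2$. A policy $u=(u_0,\dots,u_{N-1})$ is \emph{admissible} if each $u_t$ is a Borel function of $w_0,\dots,w_{t-1}$ and obeys the bound almost surely. When $F$ has full column rank, as it does in all our examples, the past noise is determined by the observed states and inputs. Given $x_0$ and weights $Q_t,R_t\succ0$, the cost is
\begin{equation}\label{e:cost}
J(u):=\EE\Bigl[\sum_{t=0}^{N-1}\bigl(x_t\T Q_tx_t+u_t\T R_tu_t\bigr)+x_N\T Q_Nx_N\Bigr].
\end{equation}
Its minimum over all admissible policies is denoted by $J^*$.

\begin{defn}\label{d:par}
A \emph{parametrization} is a nonempty set of admissible policies of the form
\begin{equation}\label{e:par}
\cP=\Bigl\{\psi_0+\sum_j\theta_j\psi_j\ \Big|\ \theta\in\Theta\Bigr\},
\end{equation}
where the $\psi_j$ are finitely many Borel functions of the noise, and neither they nor $\Theta$ depend on $x_0$. For $i=1,\dots,Nm$, let $\cP_i$ be the set of $i$-th scalar components of the policies in $\cP$.
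\begin{itemize}
\item $\cP$ has \emph{rank at most $D$} if each $\cP_i$ spans a space of dimension at most $D$.
\item $\cP$ has \emph{size at most $S$} if each $\cP_i$ has a representation \eqref{e:par} in which $\Theta$ is given by any number of linear equations and $S$ elementary constraints. An elementary constraint requires an affine function of $\theta$ to lie in a closed convex cone of dimension at most three.
\item $\cP$ has \emph{polyhedral size at most $S$} if these constraints can be taken to be scalar linear inequalities.
\end{itemize}
\end{defn}

We always take $S,D\ge1$. Auxiliary variables are allowed, since some $\psi_j$ may vanish. A bound on the size does not restrict the number or the form of the functions, and a bound on the rank does not restrict $\Theta$. When $\Theta$ is a polyhedron, minimizing $J$ over $\cP$ is a quadratic program. A second-order cone of dimension $k\ge3$ can be represented by $k-2$ elementary constraints \cite{BN}, so second-order cone programs are covered by the notion of size.

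The policy of \cite{HCL} has components
\begin{equation}\label{e:hcl}
u_i=d_i+G_i\varphi,\qquad |d_i|+\norm{G_i}_1\le1,
\end{equation}
where $\varphi$ is a vector of $p$ saturated noise measurements, scaled so that $\norm\varphi_\infty\le1$, and the rows $G_i$ respect causality. Each $\cP_i$ is the convex hull of at most $2p+2$ functions. Hence the polyhedral size is at most $2p+2$ and the rank is at most $p+1$.

Both implementations minimize $J$ over $\cP$ with the current state as $x_0$. \emph{MPC} applies the first input and repeats the optimization at the next step. \emph{RHC} applies the whole policy and repeats it after $N$ steps.

\section{Correlation under Bounded Control Inputs}\label{s:corr}
To reject a disturbance $a\T g$, where $g$ is standard Gaussian and $a\in\{-1,1\}^n$, an input must be correlated with it. The bounded input $f=\sgn(a\T g)$ achieves $\EE[f\,a\T g]=\sqrt{2n/\pi}$. We show that a small parametrization achieves much less, on average over $a$. Define $\chi(\cP)$ as the smallest of the applicable numbers
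\begin{equation}\label{e:chi}
\begin{cases}
\sqrt{\pi\ln(2S+2)}&\text{if $\cP$ has polyhedral size at most $S$,}\\
4\sqrt{\pi\ln(9S)}&\text{if $\cP$ has size at most $S$,}\\
5+3\ln D&\text{if $\cP$ has rank at most $D$.}
\end{cases}
\end{equation}

\begin{lemma}\label{l:det}
Let $X,Y$ be independent standard Gaussian vectors in $\R^n$. Let $Z$ take at most $K$ values, with $\Pr(Z=z\mid X,Y)=\alpha_z(X)\beta_z(Y)$ for nonnegative Borel functions $\alpha_z,\beta_z$. Then
\[
\EE\Bigl[\bigl(\EE[X\T Y\mid Z]\bigr)^2\Bigr]\le2\ln K.
\]
\end{lemma}
\begin{proof}
Given a value of $Z$ of positive probability, $(X,Y)$ has a product density bounded by a multiple of the Gaussian one. Thus $X$ and $Y$ are conditionally independent, with means $m_X,m_Y$ and positive definite covariances $\Sigma_X,\Sigma_Y$ that depend on $Z$. We have $\EE[X\T Y\mid Z]=m_X\T m_Y$ and
\begin{align*}
\EE[(X\T Y)^2\mid Z]&=\tr\bigl((\Sigma_X+m_Xm_X\T)(\Sigma_Y+m_Ym_Y\T)\bigr)\\
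&\ge(m_X\T m_Y)^2+\tr(\Sigma_X\Sigma_Y)\\
&\ge(m_X\T m_Y)^2+n+\ln\det(\Sigma_X\Sigma_Y).
\end{align*}
The last step applies $\lambda\ge1+\ln\lambda$ to the eigenvalues of $\Sigma_X\Sigma_Y$, which are positive. Since $\EE(X\T Y)^2=n$, taking expectations gives
\[
\EE(m_X\T m_Y)^2\le-\EE\ln\det(\Sigma_X\Sigma_Y).
\]
Conditioning on $Z$ lowers the differential entropy $h(X,Y)=n\ln(2\pi e)$ by at most $\ln K$, and Gaussian laws maximize entropy for a given covariance. Therefore
\[
n\ln(2\pi e)-\ln K\le h(X,Y\mid Z)\le n\ln(2\pi e)+\tfrac12\EE\ln\det(\Sigma_X\Sigma_Y),
\]
and the claim follows.
\end{proof}

\begin{proposition}\label{p:corr}
Let $\cP$ be a parametrization, and let $g$ be a subvector of the noise that is standard Gaussian in $\R^n$. Fix $i$, and choose any $f_a\in\cP_i$ for each $a\in\{-1,1\}^n$. Then
\[
\bigl|\EE_a\EE[f_a\,a\T g]\bigr|\le\chi(\cP).
\]
\end{proposition}
\begin{proof}
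Let $X$ be standard Gaussian in $\R^n$ and independent of the noise. Since $\EE[X\mid\sgn X]=\sqrt{2/\pi}\,\sgn X$, every bounded function $\phi$ satisfies
\begin{equation}\label{e:gauss}
\EE_a\EE[\phi(a,g)\,a\T g]=\sqrt{\pi/2}\;\EE[\phi(\sgn X,g)\,X\T g].
\end{equation}

\emph{Polyhedral size.} Take a finite partition of $\R^n$ into cells of positive probability. Write $[g]$ for the cell containing $g$, and put $\phi(a,g):=\EE[f_a\mid[g]]$. Replacing $f_a$ by $\phi(a,g)$ changes $\EE[f_a\,a\T g]$ by at most $\sqrt n\,\EE\norm{g-\EE[g\mid[g]]}$. This can be made arbitrarily small, so it suffices to prove the bound for $\phi$.

Let $\Theta$ be given by linear equations and inequalities $s_j(\theta)\ge0$, $1\le j\le S$. Put $s_0:=1$, and let $\theta_a\in\Theta$ represent $f_a$. The mean of the input over any cell is an affine function of $\theta$ with values in $[-1,1]$ on $\Theta$. The affine Farkas lemma, applied on each cell, gives
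\begin{equation}\label{e:farkas}
1\pm\phi(a,g)=\sum_{j=0}^Ss_j(\theta_a)\,\beta_j^\pm([g]),\qquad\beta_j^\pm\ge0.
\end{equation}
The $2S+2$ terms in these two sums are nonnegative and add up to $2$. Given $(X,g)$, set $a=\sgn X$ and draw $Z=(\pm,j)$ with probability equal to half of the corresponding term. The sign $\sigma(Z)$ has conditional mean $\phi(\sgn X,g)$. By Lemma~\ref{l:det},
\[
\bigl|\EE[\phi(\sgn X,g)X\T g]\bigr|=\bigl|\EE\bigl[\sigma(Z)\,\EE[X\T g\mid Z]\bigr]\bigr|\le\sqrt{2\ln(2S+2)}.
\]
Together with \eqref{e:gauss}, this is the first bound.

\emph{General size.} Keep the same $\phi$. The constraints now read $s_j(\theta)\in K_j$. Replace each cone $K_j$ by its smallest face containing $s_j(\Theta)$, and add the linear equations that put $s_j(\theta)$ in the span of this face. This does not change $\Theta$. A relative interior point of $\Theta$ is mapped into the relative interior of every one of these faces, so Slater's condition holds. Conic duality then gives \eqref{e:farkas}, where for $j\ge1$ the product is an inner product with a vector $\beta_j^\pm([g])$ of the dual cone.

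Each term with $j\ge1$ is a matrix $T(a,[g])$ of rank at most three with entries in $[0,2]$. Give its row space the supremum norm, and put $\eta:=1/(3S)$. By comparison of volumes, a maximal $\eta$-separated set of rows has at most $(1+4/\eta)^3=(1+12S)^3$ elements. Let $\bar a$ index one of these rows within distance $\eta$ of row $a$. An Auerbach basis of the row space (unit vectors whose coordinate functionals have norm one), padded with zeros if necessary, gives
\[
T(a,[g])=T(\bar a,[g])+\sum_{l=1}^3t_l(a)e_l([g]),\qquad|t_l|\le\eta,\quad|e_l|\le1.
\]
Now use
\[
\eta+t_le_l=\tfrac12(\eta+t_l)(1+e_l)+\tfrac12(\eta-t_l)(1-e_l).
\]
It follows that $T+1/S$ is a sum of at most $(1+12S)^3+6$ products of a nonnegative function of $a$ and a nonnegative function of $g$. Summing over $j$, we express the two functions $2\pm\phi$ using at most
\[
2+2S\bigl((1+12S)^3+6\bigr)\le(9S)^4
\]
such products in total. The previous argument, applied to $\phi/2$, gives the second bound.

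\emph{Rank.} Now put $\phi(a,g):=\EE[f_a\mid g]$. The kernel $k(x,y):=\phi(\sgn x,y)$ is bounded by one and has rank at most $D$. Its singular value decomposition in Gaussian $L^2$ is $k(x,y)=\sum_{l\le D}\sigma_l\alpha_l(x)\beta_l(y)$, with unit vectors $\alpha_l,\beta_l$ and $\sum_l\sigma_l^2\le1$. Thus $\sum_l\sigma_l\le\sqrt D$. Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite polynomials of degree $j$, and define
\[
\Phi(z):=\sum_l\sigma_l\sum_{j\ge0}z^j\langle\Pi_j\alpha_l,\Pi_j\beta_l\rangle.
\]
By the Cauchy--Schwarz inequality, the series converges absolutely on the closed unit disc, and $|\Phi|\le\sqrt D$ there. For real $z\in(-1,1)$, Mehler's formula gives $\Phi(z)=\EE\,k(X,zX+\sqrt{1-z^2}\,g)$, so that $|\Phi(z)|\le1$. Moreover, $\Phi'(0)=\EE[k(X,g)X\T g]$.

The function $\tanh$ maps the strip $|\operatorname{Im}z|\le\pi/4$ into the closed unit disc, and the real axis into $(-1,1)$. The three-lines theorem on each half of the strip yields $|\Phi(\tanh z)|\le D^{2|\operatorname{Im}z|/\pi}$. Cauchy's estimate on the circle of radius $\pi/(4+2\ln D)$ gives $|\Phi'(0)|\le e(4+2\ln D)/\pi$. After multiplication by $\sqrt{\pi/2}$, this is at most $5+3\ln D$.
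\end{proof}

\section{Performance of Tractable Solutions}\label{s:rates}
In this section $w_t\sim\mathcal N(0,I_q)$. Put $p:=q(N-1)$, $w:=(w_0,\dots,w_{N-2})\in\R^p$ and $\epsilon:=\sgn w$. Substituting \eqref{e:sys} into \eqref{e:cost}, we write the \emph{cost reduction} of a policy as
\begin{equation}\label{e:delta}
\Delta(u):=J(0)-J(u)=\EE\bigl[2u\T(b+Ww)-u\T Mu\bigr],\qquad M\succ0.
\end{equation}
An input is uncorrelated with noise that it cannot use, so we may set the corresponding entries of $W$ to zero. Let $\Delta^*:=J(0)-J^*$. The \emph{condition number} of the problem is $\lambda_{\max}(M)/\lambda_{\min}(M)$.

We begin with a guarantee for the original policy that holds for every condition number.

\begin{proposition}\label{p:sign}
For every plant, choice of weights and initial state, some policy \eqref{e:hcl} with $\varphi=\epsilon$ satisfies $\Delta(u)\ge(1+\pi p/2)^{-1/2}\Delta^*$.
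\end{proposition}
\begin{proof}
Let $u^*$ be optimal, and put $d:=\EE u^*$ and $G:=\EE[u^*w\T]$. The matrix $G$ is causal, and $d_i^2+\norm{G_i}^2\le1$ by Bessel's inequality. The residual $u^*-d-Gw$ is orthogonal to all affine functions of $w$. Hence $\Delta^*\le2\alpha-\beta$, where
\[
\alpha:=b\T d+\tr(G\T W),\qquad\beta:=d\T Md+\tr(G\T MG).
\]
Put $\tau:=(1+\pi p/2)^{-1/2}\le2/\pi$ and $u:=\tau(d+\sqrt{\pi/2}\,G\epsilon)$. By the Cauchy--Schwarz inequality, $\tau(|d_i|+\sqrt{\pi/2}\,\norm{G_i}_1)\le1$, so $u$ has the form \eqref{e:hcl}. Finally,
\[
\Delta(u)\ge2\tau\alpha-\tau^2(\pi/2)\beta\ge\tau(2\alpha-\beta).\qedhere
\]
\end{proof}

Fix $q$ and $N$. A \emph{scheme} specifies one parametrization for each input dimension $m$, without further knowledge of the plant or the weights. Bounds on its size or rank are required to hold for every $m$. For $\kappa\ge1$, its \emph{efficiency} is the infimum of $\sup_{u\in\cP}\Delta(u)/\Delta^*$ over all problems, of any state dimension, with $\Delta^*>0$ and condition number at most $\kappa$. Let $E_{\rm size}(S)$ and $E_{\rm rank}(D)$ be the suprema of the efficiency over schemes of size at most $S$ and of rank at most $D$, respectively.

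\begin{theorem}\label{t:rates}
Let $p\ge2$, $\kappa\ge1$ and $S,D\ge2p^3$. Then
\begin{align}
\frac c\kappa\min\Bigl\{1,\sqrt{\frac{\ln S}p}\Bigr\}&\le E_{\rm size}(S)\le C\min\Bigl\{1,\sqrt{\frac{\ln S}p}\Bigr\},\label{e:size}\\
\frac c\kappa\min\Bigl\{1,\frac{\ln D}{\sqrt p}\Bigr\}&\le E_{\rm rank}(D)\le C\min\Bigl\{1,\frac{\ln D}{\sqrt p}\Bigr\}.\label{e:rank}
\end{align}
The upper bounds hold for all $S,D\ge2$, and the lower bound in \eqref{e:size} is achieved by a polyhedral scheme. Moreover, for every odd $k\le\sqrt p/2$, there is a scheme of efficiency at least $ck/(\kappa\sqrt p)$ described by linear equations and two semidefinite constraints of order at most $(p+1)^k$ per scalar input.
\end{theorem}
\begin{proof}[Proof of the upper bounds]
Let $a=(a_1,\dots,a_{N-1})\in\{-1,1\}^p$, with blocks $a_j$ of length $q$. Consider the single-input plant that stores the last $N-1$ noise vectors in a shift register and has one further state
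\begin{equation}\label{e:fir}
y_{t+1}=u_t-\ell_t,\qquad\ell_t:=p^{-1/2}\sum_{j=1}^{N-1}a_j\T w_{t-j}.
\end{equation}
Take identity weights and $x_0=0$, so that noise vectors with negative index are zero. Then
\[
\Delta(u)=\sum_{t=0}^{N-1}\EE[2u_t\ell_t-2u_t^2],
\]
and the condition number is one. The variance of $\ell_t$ is $\sigma_t^2=t/(N-1)$. The admissible policy $u_t=\sigma_t\sgn(\ell_t)/\sqrt{2\pi}$ shows that $\Delta^*\ge\sum_t\sigma_t^2/\pi=N/(2\pi)$.

Choose any $u^a\in\cP$ for each $a$. Fix $t$ and the blocks $a_j$ with $j>t$, and apply Proposition~\ref{p:corr} to $g=(w_{t-1},\dots,w_0)$. This gives $\EE_a\EE[u_t^a\ell_t]\le\chi(\cP)/\sqrt p$. Consequently, for some $a$, we have $\sup_{u\in\cP}\Delta(u)\le2N\chi(\cP)/\sqrt p$. The efficiency is thus at most $4\pi\chi(\cP)/\sqrt p$. It is also at most one.
\end{proof}

The remaining assertions follow from three constructions.

\subsection{Examples}
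In each example the scalar inputs are parametrized separately, that is, $\cP=\prod_i\cP_i$. At time zero we take $\cP_i=[-1,1]$. The next lemma reduces the analysis to a single input.

\begin{lemma}\label{l:scalar}
Let $\gamma\in(0,1]$. Suppose that each $\cP_i$ is convex and contains the constants in $[-1,1]$. Suppose also that, for every unit vector $a$ supported on the noise available to input $i$, some $f\in\cP_i$ satisfies
\begin{equation}\label{e:good}
\EE f=0,\qquad\varrho:=\EE[f\,a\T w]\ge\gamma,\qquad\EE f^2\le25\varrho^2.
\end{equation}
Then the scheme $\prod_i\cP_i$ has efficiency at least $\gamma/(100\kappa)$.
\end{lemma}
\begin{proof}
Scale the cost so that $\kappa^{-1}I\preceq M\preceq I$. Put $\ell_i:=b_i+W_iw$ and $\mu_i:=\max\{|b_i|,\norm{W_i}\}$. Pointwise maximization gives
\[
\Delta^*\le\sum_i\EE\min\{\kappa\ell_i^2,2|\ell_i|\}\le4\kappa\sum_i\min\{\mu_i^2,\mu_i\}.
\]
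On the other hand, $\Delta(u)\ge\sum_i\EE[2u_i\ell_i-u_i^2]$. If $\mu_i=|b_i|$, the constant $u_i=\sat(b_i)$ makes the $i$-th term at least $\min\{\mu_i^2,\mu_i\}$. Otherwise, choose $f$ for $a=W_i\T/\mu_i$, and put $u_i=\tau f$ with $\tau:=\min\{1,\mu_i/(25\varrho)\}$. The $i$-th term is then at least
\[
2\tau\mu_i\varrho-25\tau^2\varrho^2\ge\tau\mu_i\varrho\ge\frac\gamma{25}\min\{\mu_i^2,\mu_i\}.\qedhere
\]
\end{proof}

In the examples, $w$, $\epsilon$ and the unit vector $a$ are restricted to the $p'\le p$ coordinates available to the input in question. We use the facts $\EE[w\mid\epsilon]=\sqrt{2/\pi}\,\epsilon$ and $\EE(a\T\epsilon)^4\le3$. By H\"older's inequality, the second implies $\EE|a\T\epsilon|\ge1/\sqrt3$.

\begin{example}[Quadratic programs]\label{x:qp}
We use tables on blocks of signs, in the spirit of \cite{GJN}. Split the coordinates into $\nu\le\lceil p/k\rceil$ blocks $I$ of at most $k$ elements. Let $\cP_i$ consist of the functions $\sum_Ih_I(\epsilon_I)$, where the entries of the tables $h_I$ and the numbers $t_I$ are decision variables subject to
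\[
|h_I(\cdot)|\le t_I,\qquad\sum_It_I\le1.
\]
The polyhedral size is at most $p2^{k+1}+1$. For $k=1$ this is \eqref{e:hcl} with $\varphi=\epsilon$.

The odd function $f:=\nu^{-1/2}\sum_I\norm{a_I}\sgn(a_I\T\epsilon_I)$ belongs to $\cP_i$. It satisfies $\EE f^2\le1/\nu$ and $\varrho\ge\sqrt{2/(3\pi\nu)}$. Thus \eqref{e:good} holds with $\gamma=\frac15\lceil p/k\rceil^{-1/2}$.
\end{example}

\begin{example}[Semidefinite programs]\label{x:sdp}
Let $k$ be odd, with $\omega:=k/\sqrt p\le1/2$. Let $v(\epsilon)$ list the multilinear monomials of degree at most $k$; there are at most $(p+1)^k$ of them. Using sum of squares certificates as in \cite{BIP}, let $\cP_i$ consist of the functions $f$ such that
\[
1\pm f(\epsilon)=v(\epsilon)\T X^\pm v(\epsilon)\quad\text{on }\{-1,1\}^{p'},\qquad X^\pm\succeq0.
\]
Put $x:=a\T\epsilon/\sqrt p\in[-1,1]$ and $f_a:=\sin(k\arcsin x)$. Up to sign, $f_a$ is the Chebyshev polynomial $T_k(x)$. With $U_{k-1}$ the Chebyshev polynomial of the second kind,
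\[
2(1\pm f_a)=(1\pm f_a)^2+(1-x^2)U_{k-1}(x)^2,\qquad
p(1-x^2)=p-p'+\norm{\epsilon-(a\T\epsilon)a}^2.
\]
So $1\pm f_a$ are sums of squares of polynomials of degree at most $k$ on the cube, and $f_a\in\cP_i$.

The function $f_a$ is odd and $|f_a|\le k|x|$, so $\EE f_a^2\le\omega^2$. From $\sin s\ge s-s^3/6$ for $s\ge0$, and $x\le\arcsin x\le\pi x/2$ on $[0,1]$, we obtain $xf_a\ge kx^2-\pi^3k^3x^4/48$. Hence
\[
\EE[f_a\,a\T w]\ge\sqrt{2/\pi}\,\bigl(\omega-\pi^3\omega^3/16\bigr)\ge0.39\,\omega.
\]
Thus \eqref{e:good} holds with $\gamma=\omega/5$.
\end{example}

\begin{example}[Low rank]\label{x:rank}
Keep the notation of Example~\ref{x:sdp}. The absolute values of the coefficients of $T_k$ add up to $|T_k(\mathrm i)|\le(1+\sqrt2)^k$. Since $x^j=\langle a^{\otimes j},(\epsilon/\sqrt p)^{\otimes j}\rangle$, there are Euclidean vectors with
\[
f_a(\epsilon)=\langle\xi(a),\zeta(\epsilon)\rangle,\qquad\norm{\xi(a)}\,\norm{\zeta(\epsilon)}\le(1+\sqrt2)^k.
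\]
The Johnson--Lindenstrauss lemma \cite{JL} states that, for $K\ge2$ vectors and $\eta\in(0,1)$, some linear map into dimension at most $C\eta^{-2}\ln K$ changes each of their inner products by at most $\eta$ times the product of the two norms. Apply it with $\eta=(\omega/20)(1+\sqrt2)^{-k}$ to all the $\zeta(\epsilon)$, and to the $\xi(a')$ with $a'$ in a $1/10$-net of the unit sphere having at most $21^p$ points. The dimension obtained is at most $Cp^26^k$.

Let $\cP_i$ consist of the functions bounded by one in the span of the constants and the odd parts of the coordinates of the projected $\zeta(\epsilon)$. Its rank is at most $C_1p^26^k$, with $C_1$ absolute. Given $a$, choose a net point $a'$ within distance $1/10$. Since $f_{a'}$ is odd, the span contains an odd $\tilde f$ with $|\tilde f-f_{a'}|\le\omega/20$ everywhere. Then
\[
\EE\tilde f^2\le(1.05\,\omega)^2,\qquad\EE[\tilde f\,a\T w]\ge(0.39-0.1-0.05)\,\omega=0.24\,\omega.
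\]
Thus $f:=\tilde f/(1+\omega/20)$ lies in $\cP_i$ and satisfies \eqref{e:good} with $\gamma=\omega/5$.
\end{example}

\begin{proof}[End of the proof of Theorem~\ref{t:rates}]
Lemma~\ref{l:scalar} applies to all three examples, and Example~\ref{x:sdp} gives the assertion on semidefinite constraints.

For \eqref{e:size}, take the largest $k$ with $p2^{k+1}+1\le S$ in Example~\ref{x:qp}. Since $S\ge2p^3$, we have $k\ge1$ and $k\ge c\ln S$.

For \eqref{e:rank}, take the largest odd $k$ with $k\le\sqrt p/2$ and $C_1p^26^k\le D$ in Example~\ref{x:rank}. Maximality and $D/p^2\ge D^{1/3}$ give $k\ge c\min\{\sqrt p,\ln D\}$. If there is no such $k\ge1$, then $p$ is bounded by an absolute constant. In that case the policy of Proposition~\ref{p:sign}, of rank at most $p+1\le D$, suffices.
\end{proof}

\section{Closed-Loop Analysis}\label{s:cl}
Theorem~\ref{t:rates} leaves two possible escapes. A designer who knows the plant \eqref{e:fir} can use functions of $\ell_t$ as the basis. Also, MPC discards the planned feedback and optimizes again, so a poor plan need not cause poor control. We now construct a plant for which neither helps. Its state selects the relevant directions of the noise, and it requires a reserve to be bought one step before the noise is seen.

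Let $n$ be a power of two, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, that is, a normalized Hadamard matrix. Let $L\ge10$ and $\mu:=L^{-6}$. The noise is $w_t=(a_t,g_t)$, where $a_t$ is uniform on $\{-1,1\}^n$ and $g_t\sim\mathcal N(0,I_n)$ is independent of it. The input and the state are
\[
u=(d,v,y)\in\R^{7n},\qquad x=(\alpha,\beta,\xi,\rho,o)\in\R^{9n}.
\]
Here $v=(v^1,v^2)$ and $y=(y^1,\dots,y^4)$, and every block has length $n$ except $o\in\R^{5n}$. The dynamics are
\begin{equation}\label{e:plant}
\alpha_{t+1}=a_t,\quad\beta_{t+1}=\alpha_t,\quad\xi_{t+1}=g_t,\quad\rho_{t+1}=d_t,\quad
o_{t+1}=\begin{bmatrix}L(v^1_t+v^2_t-\one)-\xi_t\\L^4e_t\end{bmatrix},
\end{equation}
where, omitting the index $t$,
\[
s:=H(v^1-v^2+\beta),\qquad
e=\begin{bmatrix}e^1\\e^2\\e^3\\e^4\end{bmatrix}:=\begin{bmatrix}v^1+\beta\\v^2-\beta\\\rho-s\\\rho+s\end{bmatrix}-(\one+y).
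\]
This has the form \eqref{e:sys} with $A^3=0$. The weights, including the terminal one, are
\begin{equation}\label{e:weights}
Q=\diag\{\mu I_{3n},\,L^{-1}I_n,\,I_{5n}\},\qquad R=\mu I_{7n}.
\end{equation}

The entries of $\one+y$ act as nonnegative slack variables. The penalties on $e^1$ and $e^2$ hold one actuator of each pair $(v^1_j,v^2_j)$ at its bound, and $\beta_j$ determines which one. The other actuator can cancel $\xi_j$. The penalties on $e^3$ and $e^4$ require the reserve $\rho$ to cover the resulting load $s$.

We group the decisions into \emph{rounds}. In round $t$ the controller sees $\alpha_t$, chooses $d_t$, sees $g_t$, and chooses $(v_{t+1},y_{t+1})$. The cost of the round is
\[
\Gamma_t:=\norm{o_{t+2}}^2+L^{-1}\norm{d_t}^2+\mu\norm{(d_t,v_{t+1},y_{t+1})}^2.
\]
Up to a term independent of the policy, \eqref{e:cost} equals
\begin{equation}\label{e:split}
\bigl(\norm{o_1}^2+\mu\norm{(v_0,y_0)}^2\bigr)+\sum_{t=0}^{N-2}\EE\Gamma_t+(L^{-1}+\mu)\,\EE\norm{d_{N-1}}^2.
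\end{equation}
Different summands involve different inputs. In particular, the condition number is at most $CL^{14}$ for all $n$ and $N$. The long-run average cost of a controller is
\begin{equation}\label{e:avg}
\bar J:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE[x_t\T Qx_t+u_t\T Ru_t]=3\mu n+\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\Gamma_t.
\end{equation}

\begin{lemma}\label{l:round}
Consider a round with $\alpha_t=a\in\{-1,1\}^n$ and a deterministic reserve $d$. Omit time indices and put $\zeta:=H\diag(a)g$. For every random $(v,y)$ with entries in $[-1,1]$,
\begin{align}
\EE\norm o^2&\ge n-L\,\EE[(y^4-y^3)\T\zeta]-5\mu n,\label{e:r1}\\
\EE\norm o^2&\ge n-2L\sqrt n\,\norm d-5\mu n.\label{e:r2}
\end{align}
Moreover:
\begin{itemize}
\item[(a)] there is an admissible constant decision with $d=0$, $o=(-g,0)$ and $\EE\Gamma\le n+6\mu n$;
\item[(b)] there is an admissible decision with $d=\one$ and $\EE\Gamma\le n/L+8\mu n$, in which $(v,y)$ is the saturation of an affine function of $g$ whose coefficients depend on $a$.
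\end{itemize}
\end{lemma}
\begin{proof}
Write $(v^1_j,v^2_j)=(z_j,1-\delta_j)$ if $a_j=1$, and $(v^1_j,v^2_j)=(1-\delta_j,z_j)$ if $a_j=-1$. Then $\delta\ge0$ and
\[
v^1+v^2-\one=z-\delta,\qquad s=H\diag(a)(z+\delta),\qquad\zeta\T s=g\T(z+\delta).
\]
Since $\one+y\ge0$, one of $e^1_j$ and $e^2_j$ is at most $-\delta_j$. Therefore
\begin{align}
\norm o^2&\ge\norm g^2-2L\zeta\T s+4Lg\T\delta+L^8\bigl(\norm\delta^2+\norm{e^3}^2+\norm{e^4}^2\bigr)\nonumber\\
&\ge(1-4\mu)\norm g^2-2L\zeta\T s+L^8\bigl(\norm{e^3}^2+\norm{e^4}^2\bigr).\label{e:r0}
\end{align}
The vector $\zeta$ is standard Gaussian. To obtain \eqref{e:r1}, substitute $2s=e^4-e^3+y^4-y^3$ into \eqref{e:r0}, and use $L^8\norm{e^l}^2\pm L\zeta\T e^l\ge-\mu\norm\zeta^2/4$ for $l=3,4$.

Next, $s\le d-e^3$ and $-s\le d-e^4$ entrywise. So $|s_j|\le|d_j|+h_j$, where $h_j:=\max\{|e^3_j|,|e^4_j|\}$. Substituting this into \eqref{e:r0} and using $L^8h_j^2-2L|\zeta_j|h_j\ge-\mu\zeta_j^2$ gives \eqref{e:r2}.

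In both (a) and (b), take $\delta=0$. Take $(y^1_j,y^2_j)=(z_j,-1)$ if $a_j=1$, and $(y^1_j,y^2_j)=(-1,z_j)$ otherwise. Then $e^1=e^2=0$. For (a), take $z=d=0$ and $y^3=y^4=-\one$, so that $e=0$.

For (b), take $d=\one$, $z=\sat(g/L)$ and $y^4=-y^3=\sat(\zeta/L)$. Then
\[
\norm{e^3}=\norm{e^4}=\norm{s-\sat(\zeta/L)}\le\norm{g/L-\sat(g/L)}+\norm{\zeta/L-\sat(\zeta/L)}.
\]
A scalar standard Gaussian variable $X$ satisfies $\EE(|X|-L)_+^2\le e^{-L^2/2}$. Hence
\[
\EE\norm o^2\le(1+8L^6)e^{-L^2/2}n\le\mu n
\]
for $L\ge10$. The remaining terms of $\Gamma$ add up to at most $n/L+7\mu n$.
\end{proof}

Using decision (b) in every round $t\ge1$ gives a stationary state feedback. By \eqref{e:avg}, the optimal average cost therefore satisfies
\begin{equation}\label{e:opt}
\bar J^*\le n/L+11\mu n\le2n/L.
\end{equation}

Now let $\cP$ be any parametrization, which may depend on the plant and the weights. For each $a$, choose a policy in $\cP$ to be used when $\alpha_0=a$. We have $\zeta_j=n^{-1/2}\tilde a\T g_0$, where $\tilde a_l:=\sqrt n\,H_{jl}a_l$, and $a\mapsto\tilde a$ is a bijection of $\{-1,1\}^n$. Apply Proposition~\ref{p:corr} to each of the $2n$ scalar inputs in $y^3$ and $y^4$ at time one. For round zero this gives
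\begin{equation}\label{e:key}
\EE_a\EE[(y^4-y^3)\T\zeta]\le2\sqrt n\,\chi(\cP).
\end{equation}

\subsection{MPC Case}
Call $\cP$ \emph{separable} if $\cP=\prod_i\cP_i$, and each $\cP_i$ is convex, closed in $L^2$, and contains the constants in $[-1,1]$. The policy \eqref{e:hcl} is separable, as is its extension to several basis functions in \cite[\S4.1]{CHL}. For separable $\cP$, strong convexity shows that the minimizer of $J$ exists, is unique in $L^2$, and depends continuously on the state. The MPC law is thus well defined.

\begin{theorem}\label{t:mpc}
Consider the plant \eqref{e:plant} with weights \eqref{e:weights}, and any horizon $N\ge2$. If $\cP$ is separable and $\chi(\cP)\le\sqrt n/L^7$, then from every initial state
\[
\bar J^{\rm MPC}\ge(1-8L^{-3/2})\,n\ge\frac L4\,\bar J^*.
\]
On the other hand, some separable parametrization of polyhedral size at most $2^n+2$ gives $\bar J^{\rm MPC}\le2n/L$.
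\end{theorem}
\begin{proof}
By \eqref{e:split} and separability, the program minimizes $\EE\Gamma_0$ independently of the other summands. This subproblem depends on the state only through $\alpha$. For $\alpha=a\in\{-1,1\}^n$, let $d(a)$ be the reserve that it selects.

The constant decision in Lemma~\ref{l:round}(a) is feasible, so the planned decision has $\EE\Gamma_0\le n+6\mu n$. Together with \eqref{e:r1}, this gives
\[
L^{-1}\norm{d(a)}^2\le L\,\EE[(y^4-y^3)\T\zeta]+11\mu n.
\]
Averaging over $a$ and using \eqref{e:key}, we find
\begin{equation}\label{e:small}
\EE_a\norm{d(a)}^2\le L\bigl(2L\sqrt n\,\chi(\cP)+11\mu n\bigr)\le13nL^{-5}.
\end{equation}

In closed loop, for $t\ge1$, the vector $\alpha_t=a_{t-1}$ is uniform, $d_t=d(\alpha_t)$, and $g_t$ is independent of $x_t$. Inequality \eqref{e:r2} holds conditionally on $x_t$, whatever input is applied at time $t+1$. By \eqref{e:small} and the Cauchy--Schwarz inequality,
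\[
\EE\Gamma_t\ge\bigl(1-2\sqrt{13}\,L^{-3/2}-5L^{-6}\bigr)n\ge(1-8L^{-3/2})\,n\ge n/2.
\]
The first assertion follows from \eqref{e:avg} and \eqref{e:opt}.

For the second, let $\cP_i$, for each component of $(v_1,y_1)$, be the convex hull of the constants $\pm1$ and the $2^n$ functions given by Lemma~\ref{l:round}(b). Take $\cP_i=[-1,1]$ for all other inputs. Each set is the image of a simplex with at most $2^n+2$ facets. For $t\ge1$, the planned cost of round $t$ is at most $n/L+8\mu n$. At the next step MPC minimizes the realized cost of that round over all admissible $(v,y)$, which cannot increase it. Now apply \eqref{e:avg}.
\end{proof}

\begin{remark}
For fixed $L$, Theorem~\ref{t:mpc} and \eqref{e:chi} show that beating the factor $L/4$ requires size $e^{\Omega(n)}$ and rank $e^{\Omega(\sqrt n)}$. For a polynomial budget on either quantity, one may instead take $L$ of order $(\sqrt n/\ln n)^{1/7}$, so that the loss grows as a power of $n$. We have not optimized the constants or the powers of $L$.
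\end{remark}

\begin{remark}
Some assumption such as separability is needed, since otherwise the designer could impose $d_0=\one$ as a constraint. For $N\ge3$, the lower bound holds with any terminal weight, because $x_N$ does not depend on the decisions of round zero.
\end{remark}

\subsection{RHC Case}
Under RHC the planned policy is executed, so the expected cost of one period is the value of the program. No separability or convexity is needed here.

\begin{theorem}\label{t:rhc}
Consider the plant \eqref{e:plant} with weights \eqref{e:weights}, and let $N\ge2$. If $\chi(\cP)\le\sqrt n/(5L)$, then there is an initial state with $\norm{x_0}_\infty\le1$ at which
\[
\inf_{u\in\cP}J(u)\ge\frac n2\qquad\text{and}\qquad J^*\le\frac{2Nn}L.
\]
\end{theorem}
\begin{proof}
Consider the initial states $x_0=(a,\one,0,0,0)$ with $a\in\{-1,1\}^n$. Choose any $u^a\in\cP$ for each $a$. By \eqref{e:r1} and \eqref{e:key},
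\[
\EE_aJ(u^a)\ge\EE_a\EE\norm{o_2}^2\ge n-2L\sqrt n\,\chi(\cP)-5\mu n\ge n/2.
\]
So the first inequality holds for some $a$.

For the second, choose $(v_0,y_0)$ as in Lemma~\ref{l:round}(a) with sign vector $\one$, which makes $o_1=0$. Use decision (b) in rounds $0,\dots,N-2$, and put $d_{N-1}=0$. For every $a$, the total cost is at most
\[
3\mu n(N+1)+6\mu n+(N-1)(n/L+8\mu n)\le2Nn/L.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{t:rhc} also covers programs whose equations and elementary constraints are jointly affine in $(\theta,x_0)$, provided that every feasible pair gives an admissible policy. Treating $x_0$ as an auxiliary variable enlarges the set of policies without increasing the size.
\end{remark}

\begin{remark}
The plant \eqref{e:plant} is easy to control. If the saturation is removed from Lemma~\ref{l:round}(b), the decision is affine in $g$, gives $o=0$, and violates each scalar bound with probability at most $e^{-L^2/2}$. Saturating it afterwards costs almost nothing. The loss comes from requiring both linearity in the parameters and almost sure feasibility.
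\end{remark}

\section{Numerical Example}\label{s:num}
Take the plant \eqref{e:fir} with $N=2$ and $p=1000$. The optimal input is $u_1=\sat(\ell_1/2)$, and
\[
\Delta^*=\tfrac12-\tfrac12\EE(|\ell_1|-2)_+^2\approx0.494.
\]
A policy with $\varrho:=\EE[u_1\ell_1]$ has $\Delta(u)\le2\varrho-2\varrho^2$. For \eqref{e:hcl}, with any entrywise saturation functions, $\varrho\le\sqrt{2/(\pi p)}$. Hence $\Delta(u)<0.05$, about a tenth of the optimum.

To reach $\Delta(u)\ge4/9$, which is just under $90\%$ of the optimum, we need $\varrho\ge1/3$. By Proposition~\ref{p:corr}, a polyhedral scheme that does so for every sign vector $a$ must satisfy $\pi\ln(2S+2)\ge1000/9$. It therefore has more than $10^{15}$ inequalities, whichever basis functions it uses.

\section{Conclusions}\label{s:con}
For Gaussian noise and bounded condition number, we determined up to constants how much of the optimal cost reduction a plant-independent linear parametrization with hard bounds can guarantee. A small constant fraction requires, and is achieved by, size $e^{\Theta(p)}$ for quadratic and second-order cone programs, and rank $e^{\Theta(\sqrt p)}$ in general. We also showed that exponential size remains necessary for the closed-loop performance of MPC with a separable parametrization, even when the basis is tailored to the plant.

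These are worst-case results about parametrizations. They do not cover controllers that saturate after optimizing, such as those that include the saturation in the prediction model \cite{Karam}, or that build their basis functions on-line from the state. Two questions remain open: whether the factor $1/\kappa$ in Theorem~\ref{t:rates} can be removed, and whether rank $e^{O(\sqrt p)}$ suffices for an efficiency close to one.

\end{document}
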